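\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage[UKenglish]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\Cinf}{\mathrm{C}^\infty}
\newcommand{\Cc}{\mathrm{C}_c^\infty}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\argument}{\mathord{\,\cdot\,}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\modulus}[1]{\left\lvert #1\right\rvert}
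\newcommand{\duality}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\sv}[1]{\norm{#1}_{\mathrm{sv}}}
\newcommand{\sysnode}{\Sigma(A,B,C,\bfG)}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remarks}[definition]{Remarks}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title[BIBO stability: from smooth to bounded inputs]
{BIBO Stability from Smooth to Bounded Inputs:
Sharp Conditions on the Spaces and the Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bounded-input bounded-output (BIBO) stability of a system node can be
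required for smooth inputs or for all essentially bounded inputs.
Arora and Wierzba proved that these two notions differ in general and
agree if the output space is reflexive. We determine the Banach spaces
on which they agree for every system node. For a non-zero input space,
this happens if and only if the output space contains no copy of $c_0$
or every $C_0$-semigroup on the state space has a bounded generator.
For output spaces without $c_0$, both notions mean that the transfer
function is the Laplace transform of a measure of bounded semivariation.
For analytic semigroups, with control and observation operators that
are unbounded of orders $\alpha,\beta\in[0,1]$, the notions agree for
arbitrary output spaces if $\alpha+\beta\le1$, and this bound is sharp.
\end{abstract}

\maketitle

\section{Introduction}

A linear system, formally given by
\[
    \dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad x(0)=0,
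\]
is bounded-input bounded-output (BIBO) stable if the supremum norm of
$y$ is dominated by a fixed multiple of the supremum norm of $u$.
Suppose that $u$, $x$, and $y$ take values in Banach spaces $U$, $X$,
and $Y$, and that $B$ and $C$ are unbounded. Then the output of a
non-smooth input is at first only a distribution. For this reason,
Schwenninger, Wierzba, and Zwart~\cite{SWZ} distinguish between
$\Cinf$-BIBO stability, an a priori estimate for smooth inputs, and
$L^\infty$-BIBO stability, which also asserts that every bounded
measurable input has a function as its output. They proved that the two
agree if $U$ and $Y$ are finite-dimensional, and they asked what happens
otherwise; see also~\cite[Section~7]{SW}.

Arora and Wierzba recently separated the two notions by a transport
system with $X=L^1([-\frac12,0])$ and $Y=\mathrm C[0,\frac12]$
\cite[Example~2.4]{AW}. They also proved that the notions agree whenever
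$Y$ is reflexive~\cite[Theorem~2.8]{AW}. To our knowledge, this is the
most general condition on $Y$ available so far. Its proof extracts a
weakly convergent sequence of outputs in $L^2([0,t];Y)$, and so it does
not apply to output spaces such as $L^1$ or spaces of measures. In this
paper we replace reflexivity by a condition on $(U,X,Y)$ that is both
necessary and sufficient.

A related question concerns the input-to-state map. Preu{\ss}ler and
Schwenninger~\cite{PS} use weak compactness and geometric properties of
$X$, among them the absence of $c_0$, to improve admissibility with
respect to continuous inputs; see also~\cite{APS}. Those results concern
the state at a fixed time. We make no admissibility assumption, and our
outputs exist only almost everywhere.

\subsection{Contributions}

Our tool throughout is a criterion for an individual $\Cinf$-BIBO stable
system to be $L^\infty$-BIBO stable (Proposition~\ref{prop:criterion}).
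It adapts the Banach principle of Bellow and Jones~\cite{BJ} and leads
to three groups of results.

\begin{enumerate}[\upshape(1)]
    \item
    {\bf Output spaces without $c_0$} (Section~\ref{sec:c0}).
    If $Y$ contains no copy of $c_0$, then the two notions agree for
    arbitrary $U$ and $X$. They hold exactly when the transfer function
    is the Laplace transform of a measure of bounded semivariation, and
    this semivariation is the optimal BIBO constant
    (Theorem~\ref{thm:c0}).

    \item
    {\bf Analytic semigroups} (Section~\ref{sec:analytic}).
    Let $\alpha,\beta\in[0,1]$ and consider operators
    $B\in\calL(U,X_{-\alpha})$ and $C\in\calL(X_\beta,Y)$.
    \begin{enumerate}
        \item
        If the semigroup is analytic and $\alpha+\beta\le1$, then the
        notions agree for every $Y$ (Theorem~\ref{thm:analytic}).
        \item
        If $\alpha+\beta>1$, $U\ne\{0\}$, and $Y$ contains $c_0$, then
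        suitable $B$ and $C$ separate them, even for the heat semigroup
        (Theorem~\ref{thm:counter} and Example~\ref{ex:heat}).
        Without analyticity, $\alpha+\beta>0$ already allows a
        counterexample (Example~\ref{ex:nonanalytic}).
    \end{enumerate}

    \item
    {\bf Classification of the spaces} (Section~\ref{sec:spaces}).
    Our main result, Theorem~\ref{thm:main}, states that the notions
    agree for all system nodes on $(U,X,Y)$ if and only if $U=\{0\}$,
    or every $C_0$-semigroup on $X$ has a bounded generator, or $Y$
    contains no copy of $c_0$. For the proof we show that every space
    that carries an unbounded generator also carries a generator to
    which Theorem~\ref{thm:counter} applies (Lemma~\ref{lem:generator}).
\end{enumerate}

\subsection{Notation}

Banach spaces are complex, $\bbN=\{1,2,\dots\}$, $\bbR_+=[0,\infty)$,
and $\bbC_\omega=\{\lambda\in\bbC:\re\lambda>\omega\}$. A Banach space
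\emph{contains $c_0$} if it has a closed subspace isomorphic to $c_0$.
We write $\ell^\infty_n$ for $\bbC^n$ with the maximum norm. The Bochner
norms of $L^p(\bbR_+;E)$ and $L^p([0,t];E)$ are abbreviated to
$\norm{\argument}_p$ and $\norm{\argument}_{p,t}$. Inputs are extended
by zero outside their interval of definition, and a hat denotes the
Laplace transform.

Let $A$ generate a $C_0$-semigroup $\bbT$ on $X$ with growth bound
$\omega_0(\bbT)$. Fix $\omega>\omega_0(\bbT)$, taking $\omega=0$ if
$\bbT$ is exponentially stable. For $\gamma\in[-1,1]$, the space
$X_\gamma$ carries the norm $\norm{(\omega-A)^\gamma x}_X$. It is the
domain of $(\omega-A)^\gamma$ if $\gamma\ge0$ and the completion of $X$
if $\gamma<0$. The operator induced by $\bbT(t)$ on $X_\gamma$ has norm
$\norm{\bbT(t)}_{\calL(X)}$. The induced semigroup on $X_{-1}$ and its
generator are denoted by $\bbT_{-1}$ and $A_{-1}$; see
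\cite[Section~II.5]{EN} and \cite[Section~3.9]{Staffans}.

\subsection{System nodes and the two notions of BIBO stability}

We work in the setting of~\cite{AW,SWZ,Staffans}. A \emph{system node}
$\sysnode$ on $(U,X,Y)$ consists of the generator $A$ of a
$C_0$-semigroup $\bbT$ on $X$, operators $B\in\calL(U,X_{-1})$ and
$C\in\calL(X_1,Y)$, and an analytic function
$\bfG:\bbC_{\omega_0(\bbT)}\to\calL(U,Y)$ with
\[
    \bfG(\lambda)-\bfG(\mu)
    =C\bigl[(\lambda-A_{-1})^{-1}-(\mu-A_{-1})^{-1}\bigr]B .
\]
For $x\in X$ and $v\in U$ with $A_{-1}x+Bv\in X$, the vector
\[
    C\&D(x,v)\coloneqq
    C\bigl[x-(\lambda-A_{-1})^{-1}Bv\bigr]+\bfG(\lambda)v
\]
does not depend on $\lambda\in\bbC_{\omega_0(\bbT)}$. The initial state
is always zero. An input $u\in L^1_\loc(\bbR_+;U)$ has the state
$x_u(t)=\int_0^t\bbT_{-1}(t-s)Bu(s)\dx s$. Its output is the $Y$-valued
distribution
\[
    y_u=\frac{\mathrm d^2}{\mathrm dt^2}\,
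    C\&D\int_0^t(t-s)\bigl(x_u(s),u(s)\bigr)\dx s
    \qquad\text{on }(0,\infty).
\]
Put $\calD\coloneqq\Cc((0,\infty);U)$. We need two known facts.

\begin{enumerate}[\upshape(F1)]
    \item
    For $u\in\calD$, the output is the continuous function
    $y_u(t)=C\&D(x_u(t),u(t))$, and $\widehat{y_u}=\bfG\widehat u$ on
    $\bbC_{\omega_0(\bbT)}$ \cite[Lemmas~2.5 and~2.7]{SWZ}. In
    particular, $u\mapsto y_u$ is causal on $\calD$ and commutes with
    right shifts.
    \item
    For each $t>0$ there is $M_t$ such that
    $\norm{y_u(\psi)}_Y\le M_t\norm{u}_{1,t}\norm{\psi''}_{1,t}$ for all
    $u\in L^1_\loc(\bbR_+;U)$ and $\psi\in\Cc((0,t))$. This follows
    from \cite[Lemma~2.6]{AW} and causality.
\end{enumerate}

\begin{definition}
A system node is \emph{$\Cinf$-BIBO stable} with constant $c\ge0$ if
\begin{equation}\label{eq:bibo}
    \norm{y_u}_{\infty,t}\le c\norm{u}_{\infty,t}
    \qquad\text{for all }t>0
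\end{equation}
and all $u\in\calD$. It is \emph{$L^\infty$-BIBO stable} with constant
$c$ if, for every $u\in L^\infty_\loc(\bbR_+;U)$, the distribution $y_u$
is given by a function in $L^\infty_\loc(\bbR_+;Y)$
satisfying~\eqref{eq:bibo}.
\end{definition}

Clearly, the second property implies the first with the same constant.

\section{BIBO stability and convergence in mean}
\label{sec:criterion}

The difference between the two notions can be detected with smooth
inputs alone. In the following criterion, the proof of necessity is a
vector-valued form of the Baire category argument behind the Banach
principle for $L^\infty$~\cite{BJ}.

\begin{proposition}\label{prop:criterion}
Let $\sysnode$ be $\Cinf$-BIBO stable with constant $c$. The following
are equivalent.
\begin{enumerate}[\upshape(i)]
    \item
    $\sysnode$ is $L^\infty$-BIBO stable.
    \item
    For each $t>0$ and each sequence $(u_n)$ in $\Cc((0,t);U)$ with
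    $\sup_n\norm{u_n}_\infty<\infty$ and $\norm{u_n}_1\to0$, one has
    $\norm{y_{u_n}}_{1,t}\to0$.
\end{enumerate}
In this case, $c$ is also an $L^\infty$-BIBO constant.
\end{proposition}

\begin{proof}
``(ii) $\Rightarrow$ (i)'':
Let $u\in L^\infty_\loc(\bbR_+;U)$ and $t>0$. Truncation and
mollification give $u_n\in\Cc((0,t);U)$ with $\norm{u_n-u}_{1,t}\to0$
and $\norm{u_n}_\infty\le\norm{u}_{\infty,t}$. Assertion~(ii) applies to
$(u_{n_j}-u_{m_j})_j$ whenever $n_j,m_j\to\infty$. Therefore $(y_{u_n})$
is a Cauchy sequence in $L^1([0,t];Y)$. By~(F2), its limit represents
$y_u$ on $(0,t)$. A subsequence converges almost everywhere, so the limit
satisfies~\eqref{eq:bibo} with the constant $c$. The representatives
obtained for different $t$ are consistent. This proves~(i) and the last
assertion.

``(i) $\Rightarrow$ (ii)'':
Fix $t>0$ and an $L^\infty$-BIBO constant $c'$. For
$u\in L^\infty([0,t];U)$, put $\Gamma u\coloneqq y_u|_{(0,t)}$. Choose
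standard mollifiers $\rho_j$ and functions $\chi_j\in\Cc((0,t);[0,1])$
that converge pointwise to $1$, and set
\[
    (\Gamma_ju)(\tau)\coloneqq\bigl(\rho_j*(\chi_j\Gamma u)\bigr)(\tau)
    =y_u\bigl(\chi_j\rho_j(\tau-\argument)\bigr)
    \qquad(0\le\tau\le t).
\]
Then $\norm{\Gamma_ju-\Gamma u}_{1,t}\to0$ for each $u$. By~(F2), there
are constants $K_j$ with $\norm{\Gamma_ju}_{1,t}\le K_j\norm{u}_1$.

The closed unit ball $\calB$ of $L^\infty([0,t];U)$ is complete in the
$L^1$-metric. Given $\varepsilon>0$, it is the union of the closed sets
\[
    \calB_m\coloneqq\bigl\{u\in\calB:
    \norm{\Gamma_ju-\Gamma_mu}_{1,t}\le\varepsilon
    \text{ for all }j\ge m\bigr\}.
\]
By Baire's theorem, there are $m\in\bbN$, $u_0\in\calB$, and $\delta>0$
such that $\norm{(\Gamma-\Gamma_m)u}_{1,t}\le\varepsilon$ for all
$u\in\calB$ with $\norm{u-u_0}_1\le\delta$. Suppose that $v\in\calB$
vanishes outside a set $E$ of measure at most $\delta/2$. The last
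estimate then applies to both $u_0\one_{E^c}+v$ and $u_0\one_{E^c}$.
Subtracting, we obtain
\[
    \norm{\Gamma v}_{1,t}\le2\varepsilon+K_m\norm{v}_1 .
\]
Now let $(u_n)$ be as in~(ii), scaled so that $u_n\in\calB$. The measure
of $E_n\coloneqq\{s:\norm{u_n(s)}>\varepsilon\}$ tends to zero. We apply
the preceding estimate to $u_n\one_{E_n}$ and the BIBO estimate to
$u_n\one_{E_n^c}$. This gives
$\limsup_n\norm{\Gamma u_n}_{1,t}\le(2+c't)\varepsilon$, and~(ii)
follows.
\end{proof}

\section{Output spaces without \texorpdfstring{$c_0$}{c0} and measures
of bounded semivariation}
\label{sec:c0}

For finite-dimensional $U$ and $Y$, BIBO stability means that $\bfG$ is
the Laplace transform of a measure of bounded total variation
\cite[Theorems~3.4 and~3.5]{SWZ}. In general this condition is not
necessary~\cite[Example~2.2]{AW}, and we use a weaker one.

Let $h$ be an $\calL(U,Y)$-valued Borel measure on $\bbR_+$, countably
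additive in the operator norm. Its \emph{semivariation} is
\[
    \sv{h}\coloneqq\sup\Bigl\lVert\sum_jh(E_j)v_j\Bigr\rVert_Y,
\]
where the supremum runs over finite families of disjoint Borel sets $E_j$
and vectors $v_j$ in the unit ball of $U$. If $\sv h<\infty$, the map
$\sum_j\one_{E_j}v_j\mapsto\sum_jh(E_j)v_j$ extends to uniform limits of
simple functions. This gives an operator
$S_h\in\calL(\mathrm C_0(\bbR_+;U),Y)$ with $\norm{S_h}\le\sv h$, where
$\mathrm C_0$ denotes the continuous functions that vanish at infinity.
The Laplace transform of $h$ is given by
$\widehat h(\lambda)v=S_h(e^{-\lambda\argument}v)$ for $\re\lambda>0$.

\begin{theorem}\label{thm:c0}
Let $\sysnode$ be a system node whose output space $Y$ does not contain
$c_0$. The following are equivalent.
\begin{enumerate}[\upshape(i)]
    \item $\sysnode$ is $\Cinf$-BIBO stable.
    \item $\sysnode$ is $L^\infty$-BIBO stable.
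    \item There is an $\calL(U,Y)$-valued Borel measure $h$ on $\bbR_+$
    with $\sv h<\infty$ and $\bfG(\lambda)=\widehat h(\lambda)$ for
    $\re\lambda>\max\{\omega_0(\bbT),0\}$.
\end{enumerate}
In this case $h$ is unique, and $\sv h$ is the optimal constant for both
notions.
\end{theorem}

The hypothesis on $Y$ enters through the next lemma. It is a form of the
classical fact that operators from $\mathrm C_0(\bbR_+;U)$ into such a
space have a control measure; see Dobrakov~\cite{Dobrakov} and Brooks
and Lewis~\cite{BL}. We include the proof of the form that we need.

\begin{lemma}\label{lem:control}
Let $S\in\calL(\mathrm C_0(\bbR_+;U),Y)$, where $Y$ does not contain
$c_0$. Then there is a finite positive Borel measure $\nu$ on $\bbR_+$
such that, for each $\varepsilon>0$, there is $K_\varepsilon$ with
\begin{equation}\label{eq:control}
    \norm{Sf}_Y\le\varepsilon\sup_{s\ge0}\norm{f(s)}
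    +K_\varepsilon\int_{\bbR_+}\norm{f(s)}\dx\nu(s)
    \qquad\text{for all }f\in\mathrm C_0(\bbR_+;U).
\end{equation}
\end{lemma}

\begin{proof}
By the Riesz--Singer theorem \cite[\S19]{Dinculeanu}, each functional
$y'S$ with $y'\in Y'$ is represented by a $U'$-valued measure. Its
variation $\nu_{y'}$ is a finite positive Borel measure that satisfies
\[
    \modulus{\duality{y'}{Sf}}\le\int\norm{f(s)}\dx\nu_{y'}(s),
    \qquad
    \nu_{y'}(O)=\sup\bigl\{\modulus{\duality{y'}{Sf}}:
    f\in\mathrm C_c(O;U),\ \norm f_\infty\le1\bigr\}
\]
for relatively open sets $O\subseteq\bbR_+$. The measures in
$\mathcal N\coloneqq\{\nu_{y'}:\norm{y'}\le1\}$ thus have mass at most
$\norm S$.

Let $(O_n)$ be a sequence of disjoint open sets, and let
$f_n\in\mathrm C_c(O_n;U)$ with $\norm{f_n}_\infty\le1$. Then
$\sum_n\modulus{\duality{y'}{Sf_n}}\le\nu_{y'}(\bbR_+)$ for every $y'$.
In a space without $c_0$, every weakly unconditionally Cauchy series
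converges~\cite{BP}, so $Sf_n\to0$. As the $f_n$ were arbitrary,
$\mu(O_n)\to0$ uniformly in $\mu\in\mathcal N$. By Grothendieck's
criterion \cite[Th\'eor\`eme~2]{Grothendieck}, a bounded set of measures
with this property is relatively weakly compact. The
Bartle--Dunford--Schwartz theorem~\cite{BDS} then provides a finite
positive measure $\nu$ such that
$\sup_{\mu\in\mathcal N}\mu(E)\to0$ as $\nu(E)\to0$.

Choose $\delta>0$ such that this supremum is at most $\varepsilon$
whenever $\nu(E)<\delta$. If $\eta>\delta^{-1}\int\norm{f(s)}\dx\nu(s)$,
then $\{s:\norm{f(s)}>\eta\}$ has $\nu$-measure less than $\delta$. Hence
\[
    \norm{Sf}_Y\le\sup_{\mu\in\mathcal N}\int\norm{f(s)}\dx\mu(s)
    \le\varepsilon\norm f_\infty+\eta\norm S .
\]
Thus~\eqref{eq:control} holds with $K_\varepsilon=\norm S/\delta$.
\end{proof}

The measure $\nu$ may be singular, as it is for a delay. This causes no
difficulty, because we integrate over all translates of the input.

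\begin{proof}[Proof of Theorem~\ref{thm:c0}]
For $u\in\calD$, the map $\tau\mapsto u(\tau-\argument)$ is bounded and
continuous from $\bbR_+$ to $\mathrm C_0(\bbR_+;U)$. Its Laplace
transform at $\lambda\in\bbC_0$ is
$e^{-\lambda\argument}\widehat u(\lambda)$, and $\widehat u(\lambda)$
runs through $U$ as $u$ runs through $\calD$. By~(F1) and uniqueness of
Laplace transforms, an operator $S\in\calL(\mathrm C_0(\bbR_+;U),Y)$
therefore satisfies
\begin{equation}\label{eq:rep-time}
    y_u(\tau)=S\bigl(u(\tau-\argument)\bigr)
    \qquad(u\in\calD,\ \tau\ge0)
\end{equation}
if and only if it satisfies
\begin{equation}\label{eq:rep-freq}
    \bfG(\lambda)v=S(e^{-\lambda\argument}v)
    \qquad\bigl(v\in U,\ \re\lambda>\max\{\omega_0(\bbT),0\}\bigr).
\end{equation}

``(iii) $\Rightarrow$ (i)'':
The operator $S_h$ satisfies~\eqref{eq:rep-freq} and
hence~\eqref{eq:rep-time}. So~(i) holds with constant $\sv h$.

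``(i) $\Rightarrow$ (ii)'':
Let $c$ be a $\Cinf$-BIBO constant. For $f\in\Cc(\bbR;U)$, choose $t>0$
with $\supp f\subseteq(-\infty,t)$ and put
$Sf\coloneqq y_{f(t-\argument)}(t)$. By shift invariance, this does not
depend on $t$. Since the output is continuous, \eqref{eq:bibo} gives
$\norm{Sf}\le c\sup_{s\ge0}\norm{f(s)}$. Thus $Sf$ depends only on
$f|_{\bbR_+}$, and $S$ extends by density to an operator on
$\mathrm C_0(\bbR_+;U)$ of norm at most $c$. It
satisfies~\eqref{eq:rep-time} by construction.

Take $\nu$ from Lemma~\ref{lem:control}. For $u\in\Cc((0,t);U)$, we
insert~\eqref{eq:rep-time} into~\eqref{eq:control} and integrate over
$\tau\in[0,t]$. Tonelli's theorem gives
\[
    \norm{y_u}_{1,t}\le\varepsilon t\norm u_\infty
    +K_\varepsilon\,\nu(\bbR_+)\norm u_1 .
\]
As $\varepsilon>0$ is arbitrary, Proposition~\ref{prop:criterion}
yields~(ii) with constant $c$. The converse implication is trivial.

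``(i) $\Rightarrow$ (iii)'':
Keep $c$, $S$, and $\nu$. A bounded, strongly $\nu$-measurable function
$f:\bbR_+\to U$ is the limit in $L^1(\nu;U)$ of functions
$f_n\in\mathrm C_c(\bbR_+;U)$. After composing with a radial retraction,
we may assume that $\norm{f_n}_\infty\le\sup_s\norm{f(s)}$.
By~\eqref{eq:control}, the limit $\overline Sf\coloneqq\lim_nSf_n$ exists
and is the same for all uniformly bounded approximating sequences. So
$\overline S$ is a linear extension of $S$, has norm at most $c$ for the
supremum norm, and still satisfies~\eqref{eq:control}.

Put $h(E)v\coloneqq\overline S(\one_Ev)$. Then $h$ is finitely additive
and $\sv h\le c$. It is countably additive because
$\norm{h(E)}\le\varepsilon+K_\varepsilon\nu(E)$ for every
$\varepsilon>0$. Uniform approximation by simple functions shows that
$S_h=S$, so~\eqref{eq:rep-freq} gives $\bfG=\widehat h$.

The scalar measures $\duality{y'}{h(\argument)v}$ are determined by
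their Laplace transforms, so $h$ is unique. The constants obtained above
show that both optimal constants equal $\sv h$.
\end{proof}

\begin{remarks}
(a) Theorem~\ref{thm:c0} applies if $Y$ has the Radon--Nikod\'ym
property, has finite cotype, or is weakly sequentially complete. In
addition to reflexive spaces, it thus covers all $L^1$-spaces, spaces of
measures, and the trace class.

(b) By \cite[Theorem~5.1]{AW}, a system node is $\Cinf$-BIBO stable as
soon as all scalar-output nodes $\Sigma(A,B,y'C,y'\bfG)$, $y'\in Y'$,
are. If $Y$ does not contain $c_0$, this condition therefore
characterises $L^\infty$-BIBO stability. In the same way, the absence of
$c_0$ can replace reflexivity in the kernel criterion
\cite[Corollary~5.12]{AW}.
\end{remarks}

\section{BIBO stability for analytic semigroups}
\label{sec:analytic}

We now allow arbitrary output spaces and restrict the operators instead.
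For $\alpha,\beta\in[0,1]$, we say that a system node has
\emph{order $(\alpha,\beta)$} if $B\in\calL(U,X_{-\alpha})$ and $C$
extends to an element of $\calL(X_\beta,Y)$. Every system node has order
$(1,1)$.

\subsection{Equivalence up to the critical order}

For an analytic semigroup and $\alpha+\beta<1$, the kernel
$C\bbT_{-1}(\argument)B$ is locally integrable in operator norm; compare
\cite[Section~4]{SWZ}. For $\alpha+\beta=1$ it need not be, but it is a
singular integral kernel. We treat it by a Calder\'on--Zygmund
decomposition, as in the extrapolation theorem of Benedek, Calder\'on,
and Panzone~\cite{BCP}.

\begin{theorem}\label{thm:analytic}
Let $\sysnode$ have order $(\alpha,\beta)$ with $\alpha+\beta\le1$, and
let $\bbT$ be analytic. If $\sysnode$ is $\Cinf$-BIBO stable with
constant $c$, then it is $L^\infty$-BIBO stable with constant $c$.
\end{theorem}

\begin{proof}
Fix $t>0$ and put $k(\tau)\coloneqq C\bbT_{-1}(\tau)B$ for $\tau>0$. By
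analyticity, $\norm{k'(\tau)}=O(\tau^{-1-\alpha-\beta})$ on $(0,t]$. So
there is $M$ with $\norm{k'(\tau)}\le M\tau^{-2}$ on this interval.

\emph{Step 1}:
Let $a\ge0$ and $l>0$, and let $w\in\calD$ have integral zero and support
in $[a,a+2l]$. Then $y_w=0$ on $[0,a]$. For $a+4l\le\tau\le t$, we have
$w(\tau)=0$, and the integral defining $x_w(\tau)$ converges in $X_1$.
Hence~(F1) gives
\[
    \norm{y_w(\tau)}
    =\norm{\int_a^{a+2l}\bigl(k(\tau-s)-k(\tau-a)\bigr)w(s)\dx s}
    \le\frac{2lM\norm w_1}{(\tau-a-2l)^2}.
\]
It follows that
\begin{equation}\label{eq:hormander}
    \int_{[0,t]\setminus[a,a+4l]}\norm{y_w(\tau)}\dx\tau\le M\norm w_1 .
\end{equation}

\emph{Step 2}:
Let $\eta>0$ and $u\in\Cc((0,t);U)$ with $\norm u_1\le\eta t$. Choose $m$
such that $u$ oscillates by at most $\eta$ on each dyadic subinterval of
$[0,t)$ of generation $m$. Consider the dyadic subintervals of generation
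at most $m$ on which the mean of $\norm{u(\argument)}$ exceeds $\eta$,
and let $I_j=[a_j,a_j+l_j)$ be the maximal ones. They are disjoint and
finite in number, and $\sum_jl_j\le\norm u_1/\eta$. None of them is
$[0,t)$, so by maximality the mean of $\norm{u(\argument)}$ on $I_j$ is
at most $2\eta$. Outside these intervals,
$\norm{u(\argument)}\le2\eta$ by the choice of $m$. Put
\[
    w_j\coloneqq\Bigl(u-\frac1{l_j}\int_{I_j}u(s)\dx s\Bigr)\one_{I_j},
    \qquad g\coloneqq u-\sum_jw_j .
\]
Then $\norm g_\infty\le2\eta$ and $\sum_j\norm{w_j}_1\le2\norm u_1$.

Let $\rho\in\Cc((0,\delta))$ be non-negative with integral one, where
$\delta\le l_j$ for all $j$. The functions $\rho*u$, $\rho*g$, and
$\rho*w_j$ lie in $\calD$, and Step~1 applies to $\rho*w_j$ with $a=a_j$
and $l=l_j$. On $\Omega\coloneqq\bigcup_j[a_j,a_j+4l_j]$ we use the BIBO
estimate for $\rho*u$. On $[0,t]\setminus\Omega$ we use it for $\rho*g$,
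together with~\eqref{eq:hormander}. This yields
\[
    \norm{y_{\rho*u}}_{1,t}
    \le\frac{4c}{\eta}\norm u_\infty\norm u_1+2c\eta t+2M\norm u_1 .
\]
As $\delta\to0$, we have $\rho*u\to u$ uniformly, and hence
$y_{\rho*u}\to y_u$ uniformly. So $y_u$ obeys the same bound. For a
sequence $(u_n)$ as in Proposition~\ref{prop:criterion}(ii), we obtain
$\limsup_n\norm{y_{u_n}}_{1,t}\le2c\eta t$ for every $\eta>0$. The
assertion now follows from that proposition.
\end{proof}

\subsection{Failure above the critical order}

Next we construct counterexamples in which the generator and all three
spaces are prescribed. The eigenvectors in the following theorem need
not have any basis property.

\begin{theorem}\label{thm:counter}
Let $A$ generate an exponentially stable $C_0$-semigroup on $X$. Assume
that $A$ has eigenvalues $-\lambda_k$, $k\in\bbN$, with
\begin{equation}\label{eq:eigenvalues}
    0<\lambda_1\le\lambda_2\le\cdots,\qquad
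    \lambda_k\to\infty,\qquad \lambda_{k+1}/\lambda_k\to1 .
\end{equation}
Let $U\ne\{0\}$, let $Y$ contain $c_0$, and let $\alpha,\beta\in[0,1]$
satisfy $\alpha+\beta>1$. Then there is a system node $\sysnode$ on
$(U,X,Y)$ of order $(\alpha,\beta)$ that is $\Cinf$-BIBO stable but not
$L^\infty$-BIBO stable.
\end{theorem}

The coordinates of the output will imitate averages of the input over
windows that are short compared with their delay. It is well known that
such moving averages can fail to converge almost everywhere; see, for
instance,~\cite{BJR}. Our task is to realise them with the given
semigroup and a single control vector. Define
$g_n:\bbR_+\to\ell^\infty_n$ by
\[
    g_n\coloneqq\bigl(n\one_{[(p-1)/n,\,p/n)}\bigr)_{p=1}^n,
\]
so that every coordinate of $g_n$ is a probability density. The following
lemma reduces the task to one $g_n$ at a time.

\begin{lemma}\label{lem:gluing}
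Let $A$ generate an exponentially stable $C_0$-semigroup $\bbT$ on $X$,
and let $\alpha,\beta\in[0,1]$. Assume that, for all $n\in\bbN$ and
$\varepsilon>0$, there are $r\in\bbN$, $\xi\in\bbR$, $b\in X_1$, and
$L\in\calL(X_{-1},\ell^\infty_n)$ with
\begin{equation}\label{eq:block}
    \norm b_{X_{-\alpha}}\le\varepsilon,\qquad
    \norm L_{\calL(X_\beta,\ell^\infty_n)}\le\varepsilon,\qquad
    \int_0^\infty\norm{L\bbT(s)b-re^{\iu\xi s}g_n(rs)}\dx s
    \le\varepsilon .
\end{equation}
If $U\ne\{0\}$ and $Y$ contains $c_0$, then some system node $\sysnode$
on $(U,X,Y)$ of order $(\alpha,\beta)$ is $\Cinf$-BIBO stable but not
$L^\infty$-BIBO stable.
\end{lemma}

\begin{proof}
We first use the input space $\bbC$ and the output space
$Z\coloneqq(\bigoplus_n\ell^\infty_n)_{c_0}$, which is isometric to
$c_0$.

\emph{Step 1: The system node.}
Choose $r_n,\xi_n,b_n,L_n$ recursively such that~\eqref{eq:block} holds
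with $\varepsilon$ equal to
\[
    \varepsilon_n\coloneqq2^{-n}\Bigl(1+\sum_{m<n}
    \bigl(\norm{b_m}_{X_\beta}
    +\norm{L_m}_{\calL(X_{-\alpha},\ell^\infty_m)}\bigr)\Bigr)^{-1}.
\]
Then $B\coloneqq\sum_nb_n$ converges in
$X_{-\alpha}=\calL(\bbC,X_{-\alpha})$, and $Cx\coloneqq(L_nx)_n$ defines
an operator $C\in\calL(X_\beta,Z)$. With
\[
    \bfG(\lambda)\coloneqq
    C\bigl[(\lambda-A_{-1})^{-1}-(-A_{-1})^{-1}\bigr]B
\]
we obtain a system node of order $(\alpha,\beta)$ with $\bfG(0)=0$. Put
$k_n(s)\coloneqq L_n\bbT_{-1}(s)B$. Since $L_n$ is continuous on
$X_{-1}$, fact~(F1) with $\lambda=0$ shows that the $n$th block of the
output of $u\in\calD$ is
\begin{equation}\label{eq:block-output}
    y_u^{(n)}(\tau)=\int_0^\tau k_n(s)u(\tau-s)\dx s
    -u(\tau)\int_0^\infty k_n(s)\dx s .
\end{equation}

\emph{Step 2: $\Cinf$-BIBO stability.}
Let $\kappa\coloneqq\int_0^\infty\norm{\bbT(s)}\dx s$. We estimate
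$L_n\bbT(s)b_m$ in $X_\beta$ for $m<n$ and in $X_{-\alpha}$ for $m>n$.
This gives
\[
    \sum_{m\ne n}\norm{L_n\bbT(\argument)b_m}_1
    \le\kappa\sum_{m<n}\varepsilon_n\norm{b_m}_{X_\beta}
    +\kappa\sum_{m>n}\varepsilon_m
    \norm{L_n}_{\calL(X_{-\alpha},\ell^\infty_n)}
    \le2\kappa\,2^{-n}.
\]
With $\widetilde g_n(s)\coloneqq r_ne^{\iu\xi_ns}g_n(r_ns)$, it follows
that
\begin{equation}\label{eq:kernel-close}
    \norm{k_n-\widetilde g_n}_1\le\delta_n\coloneqq(1+2\kappa)2^{-n}.
\end{equation}
Every coordinate of $k_n$ thus has $L^1$-norm at most $1+\delta_n$.
By~\eqref{eq:block-output}, the node is $\Cinf$-BIBO stable with constant
$2(1+\delta_1)$.

\emph{Step 3: Small inputs with large outputs.}
Let $w_n:\bbR\to[0,1]$ be smooth and $1$-periodic, with $w_n=1$ on
$[0,2/n]$ and $\int_0^1w_n(s)\dx s\le3/n$. Fix
$\chi\in\Cc((0,4);[0,1])$ with $\chi=1$ on $[1,3]$, and set
\[
    u_n(s)\coloneqq e^{\iu\xi_ns}\chi(s)w_n(r_ns).
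\]
Then $\norm{u_n}_\infty\le1$ and $\norm{u_n}_1\le12/n$. For
$\tau\in[2,3]$, we have
\[
    (\widetilde g_n*u_n)(\tau)
    =e^{\iu\xi_n\tau}\int_0^1g_n(\sigma)w_n(r_n\tau-\sigma)\dx\sigma .
\]
Choose $p\in\{1,\dots,n\}$ with $r_n\tau-p/n\in[0,1/n)+\bbZ$. Then
$w_n(r_n\tau-\sigma)=1$ for all $\sigma\in[(p-1)/n,p/n]$, so the $p$th
coordinate of $(\widetilde g_n*u_n)(\tau)$ has modulus one.
By~\eqref{eq:block-output} and~\eqref{eq:kernel-close},
\[
    \norm{y_{u_n}}_{1,4}
    \ge\int_2^3\bigl(1-\delta_n-(1+\delta_n)\modulus{u_n(\tau)}\bigr)
    \dx\tau\longrightarrow1 .
\]

\emph{Step 4: General spaces.}
Choose an isomorphic embedding $\iota:Z\to Y$, and choose $v\in U$ and
$v'\in U'$ with $\duality{v'}v=1$. The node
$\Sigma(A,Bv',\iota C,\iota\bfG v')$ on $(U,X,Y)$ has order
$(\alpha,\beta)$ and maps a smooth input $u$ to $\iota y_{v'\circ u}$.
By Step~2, it is $\Cinf$-BIBO stable. By Step~3, the inputs
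$u_n(\argument)v$ violate Proposition~\ref{prop:criterion}(ii), so it is
not $L^\infty$-BIBO stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Fix $n$ and $\varepsilon$. We verify~\eqref{eq:block} with $\xi=0$ and
$r$ large. The substitution $z=e^{-s}$ and the density of the polynomials
in $L^1(0,1)$ give $N\in\bbN$ and $a_1,\dots,a_N\in\ell^\infty_n$ with
\[
    \int_0^\infty\Bigl\lVert g_n(s)-\sum_{j=1}^Na_je^{-js}\Bigr\rVert
    \dx s\le\frac\varepsilon2 .
\]
These data stay fixed, and all $O$-terms below refer to $r\to\infty$.

For $1\le j\le N$, let $r\mu_j$ be the first $\lambda_k$ with
$\lambda_k\ge rj$. By~\eqref{eq:eigenvalues}, $\mu_j\to j$ as
$r\to\infty$. Choose unit vectors $e_j\in\dom A$ and $e_j'\in X'$ with
$Ae_j=-r\mu_je_j$ and $\langle e_j',e_j\rangle=1$. The operators
$J\coloneqq r(r-A)^{-1}$ are bounded uniformly in $r$, and
$Je_j=\theta_je_j$ with $\theta_j\coloneqq(1+\mu_j)^{-1}$. The numbers
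$\theta_1,\dots,\theta_N$ converge to distinct points of $(0,1)$. For
large $r$, Lagrange interpolation therefore gives polynomials $q_j$ of
degree less than $N$, with coefficients bounded uniformly in $r$, such
that $q_j(\theta_p)(1-\theta_p)\theta_p=\delta_{jp}$ for
$1\le j,p\le N$. The functionals
\[
    f_j\coloneqq e_j'\circ q_j(J)(\id-J)J
\]
satisfy $f_j(e_p)=\delta_{jp}$. They extend continuously to $X_{-1}$,
because $J$ extends to an element of $\calL(X_{-1},X)$.

For $x\in X_\beta$ and $z=(-A)^\beta x$, the moment inequality
\cite[Theorem~II.5.34]{EN} gives
\[
    \norm{(\id-J)x}=\norm{(-A)^{1-\beta}(r-A)^{-1}z}
    \le K\norm{A(r-A)^{-1}z}^{1-\beta}\norm{(r-A)^{-1}z}^{\beta}
    \le K'r^{-\beta}\norm z,
\]
where $K$ and $K'$ do not depend on $r$ or $x$. Hence the norm of $f_j$
on $X_\beta$ is $O(r^{-\beta})$.

Since $\alpha+\beta>1$, we can fix $\gamma\in(1-\beta,\alpha)$. Put
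\[
    b\coloneqq r^\gamma\sum_{j=1}^Ne_j,\qquad
    Lx\coloneqq r^{1-\gamma}\sum_{j=1}^Nf_j(x)a_j .
\]
Both $\norm b_{X_{-\alpha}}=O(r^{\gamma-\alpha})$ and
$\norm L_{\calL(X_\beta,\ell^\infty_n)}=O(r^{1-\beta-\gamma})$ tend to
zero. Moreover, $L\bbT(s)b=r\sum_ja_je^{-r\mu_js}$, and so
\[
    \int_0^\infty\norm{L\bbT(s)b-rg_n(rs)}\dx s
    \le\frac\varepsilon2
    +\sum_{j=1}^N\norm{a_j}\modulus{\frac1{\mu_j}-\frac1j}.
\]
Thus~\eqref{eq:block} holds for large $r$, and Lemma~\ref{lem:gluing}
applies.
\end{proof}

\begin{example}[Sharpness of the bound $\alpha+\beta\le1$]
\label{ex:heat}
The Dirichlet Laplacian on $X=L^2(0,1)$ generates an exponentially stable
analytic semigroup, and $\lambda_k=k^2\pi^2$
satisfies~\eqref{eq:eigenvalues}. Let $U\ne\{0\}$ and let $Y$ contain
$c_0$, for instance $U=\bbC$ and $Y=\mathrm C[0,1]$. By
Theorems~\ref{thm:analytic} and~\ref{thm:counter}, the two notions agree
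for all system nodes of order $(\alpha,\beta)$ with this generator if and
only if $\alpha+\beta\le1$.
\end{example}

For nodes of order $(0,0)$, the notions agree for every semigroup
\cite[Corollary~2.7 and Lemma~3.3]{AW}. In all other cases, analyticity
cannot be dropped from Theorem~\ref{thm:analytic}.

\begin{example}[Failure for $\alpha+\beta>0$ without analyticity]
\label{ex:nonanalytic}
Let $X=\ell^2(\bbN^2)$ with unit vectors $e_{j,m}$, and let $A$ be the
diagonal operator $Ae_{j,m}=(-j+\iu m)e_{j,m}$. It generates an
exponentially stable semigroup. Let $\alpha,\beta\in[0,1]$ with
$\alpha+\beta>0$, and fix $\gamma\in(-\beta,\alpha)$. Given $n$ and
$\varepsilon$, take $a_1,\dots,a_N$ as in the preceding proof and put
\[
    b\coloneqq m^\gamma\sum_{j=1}^Ne_{j,m},\qquad
    Lx\coloneqq m^{-\gamma}\sum_{j=1}^Nx_{j,m}a_j .
\]
Then $L\bbT(s)b=e^{\iu ms}\sum_ja_je^{-js}$. As $m\to\infty$, we have
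$\norm b_{X_{-\alpha}}=O(m^{\gamma-\alpha})$ and
$\norm L_{\calL(X_\beta,\ell^\infty_n)}=O(m^{-\gamma-\beta})$.
So~\eqref{eq:block} holds with $r=1$ and $\xi=m$ for large $m$. If
$U\ne\{0\}$ and $Y$ contains $c_0$, Lemma~\ref{lem:gluing} gives a node
of order $(\alpha,\beta)$ that separates the two notions.
\end{example}

\section{Spaces on which the two notions of BIBO stability agree}
\label{sec:spaces}

A Banach space has the \emph{Lotz property} if every $C_0$-semigroup on
it has a bounded generator~\cite{vanNeerven}. Finite-dimensional spaces
have this property. By a theorem of Lotz~\cite{Lotz}, so do all
Grothendieck spaces with the Dunford--Pettis property, such as
$\ell^\infty$ and $L^\infty(0,1)$. Our main theorem shows that no other
state space can make up for a copy of $c_0$ in the output space.

\begin{theorem}\label{thm:main}
For Banach spaces $U$, $X$, and $Y$, the following are equivalent.
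\begin{enumerate}[\upshape(i)]
    \item
    Every $\Cinf$-BIBO stable system node on $(U,X,Y)$ is
    $L^\infty$-BIBO stable.
    \item
    Every $\Cinf$-BIBO stable system node on $(U,X,Y)$ whose semigroup
    is analytic and exponentially stable is $L^\infty$-BIBO stable.
    \item
    $U=\{0\}$, or $X$ has the Lotz property, or $Y$ does not contain
    $c_0$.
\end{enumerate}
In this case, the optimal constants for the two notions coincide for
every BIBO stable node on $(U,X,Y)$.
\end{theorem}

To apply Theorem~\ref{thm:counter}, we need a generator with many
eigenvalues, whereas a given unbounded generator may have empty spectrum.
On a space with a Schauder decomposition one can use the familiar
diagonal semigroups; compare~\cite{Lotz}. The next lemma imitates that
construction, with resolvents in place of the partial sum projections.

\begin{lemma}\label{lem:generator}
If $X$ does not have the Lotz property, then there is an exponentially
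stable analytic $C_0$-semigroup on $X$ whose generator has the
eigenvalues $-\sqrt{k+3}$, $k\in\bbN$.
\end{lemma}

\begin{proof}
Let $A_0$ be an unbounded generator on $X$. After shifting $A_0$ and
passing to an equivalent norm, we may assume that its semigroup is
contractive.

\emph{Step 1: Approximate projections.}
We choose numbers $\mu_j\ge2^j$ and unit vectors $x_k\in\dom A_0$ such
that the operators $J_j\coloneqq\mu_j(\mu_j-A_0)^{-1}$ and
$P_j\coloneqq\id-J_j$ satisfy
\begin{equation}\label{eq:triangular}
    \norm{P_jx_k-x_k}\le2^{-j-k-1}\quad(j\le k),\qquad
    \norm{P_jx_k}\le2^{-j-k-1}\quad(j>k).
\end{equation}
The choices are made in the order $\mu_1,x_1,\mu_2,x_2,\dots$. The $J_j$
are commuting contractions, and
\begin{equation}\label{eq:yosida}
    \norm{P_jx}\le\mu_j^{-1}\norm{A_0x}\qquad(x\in\dom A_0).
\end{equation}
Hence, given $x_1,\dots,x_{j-1}$, the second part
of~\eqref{eq:triangular} holds if $\mu_j$ is large enough.

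Now let $\mu_1,\dots,\mu_k$ be given. Since $A_0$ is unbounded, there are
$z_n\in\dom A_0$ with $z_n\to0$ and $\norm{(1-A_0)z_n}=1$. For $j\le k$,
the operator $(1-A_0)J_j$ is bounded, so $J_j(1-A_0)z_n\to0$. Thus the
first part of~\eqref{eq:triangular} holds if $n$ is large and
$x_k\in\dom A_0$ is a unit vector close enough to $(1-A_0)z_n$.

\emph{Step 2: A generator with approximate eigenvectors.}
We have $\norm{e^{-tP_j}}\le e^{-t}e^{t\norm{J_j}}\le1$ for $t\ge0$. So
$T_n(t)\coloneqq\exp(-t\sum_{j\le n}P_j)$ defines commuting contraction
semigroups. For $m>n$ and $x\in\dom A_0$, estimate~\eqref{eq:yosida}
gives
\[
    \norm{T_m(t)x-T_n(t)x}\le t\sum_{n<j\le m}\norm{P_jx}
    \le2^{-n}t\norm{A_0x}.
\]
By density, $T_n(t)$ converges strongly, locally uniformly in $t$, to a
contractive $C_0$-semigroup. Let $A_1$ be its generator. Passing to the
limit in $T_n(t)x-x=-\int_0^tT_n(s)\sum_{j\le n}P_jx\dx s$ shows that
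$\dom A_0\subseteq\dom A_1$ and that $A_1x=-\sum_jP_jx$ for
$x\in\dom A_0$. By~\eqref{eq:triangular}, the vectors
$d_k\coloneqq A_1x_k+kx_k$ satisfy $\norm{d_k}\le2^{-k-1}$.

\emph{Step 3: Exact eigenvectors.}
The operators $Q_j\coloneqq P_j-P_{j+1}=J_{j+1}-J_j$ have norm at most
$2$, and~\eqref{eq:triangular} gives
$\norm{Q_jx_k-\delta_{jk}x_k}\le2^{-k-1}$ for all $j,k$. Let
$x=\sum_ka_kx_k$ be a finite sum, and choose $j$ with $\modulus{a_j}$
maximal. Then
\[
    2\norm x\ge\norm{Q_jx}
    \ge\modulus{a_j}-\sum_k2^{-k-1}\modulus{a_k}
    \ge\tfrac12\max_k\modulus{a_k}.
\]
By the Hahn--Banach theorem, there are $x_k'\in X'$ with
$\norm{x_k'}\le4$ and $\duality{x_k'}{x_j}=\delta_{jk}$. The operator
$Kx\coloneqq\sum_k\duality{x_k'}xd_k$ has norm at most $2$ and maps $x_k$
to $d_k$. By the bounded perturbation theorem, $A_2\coloneqq A_1-K-3$
generates a semigroup of norm at most $e^{-t}$. Moreover,
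$A_2x_k=-(k+3)x_k$.

\emph{Step 4: Analyticity.}
The operator $-A_2$ is densely defined, invertible, and sectorial of
angle at most $\pi/2$. Its square root is therefore densely defined,
invertible, and sectorial of angle at most $\pi/4$
\cite[Section~3.1]{Haase}. Hence $A\coloneqq-(-A_2)^{1/2}$ generates an
exponentially stable analytic $C_0$-semigroup, and
$Ax_k=-\sqrt{k+3}\,x_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication ``(i) $\Rightarrow$ (ii)'' is trivial.

``(ii) $\Rightarrow$ (iii)'':
Suppose that~(iii) fails. The generator from Lemma~\ref{lem:generator}
satisfies~\eqref{eq:eigenvalues} with $\lambda_k=\sqrt{k+3}$. So
Theorem~\ref{thm:counter}, with $\alpha=\beta=1$, yields a system node
that contradicts~(ii).

``(iii) $\Rightarrow$ (i)'':
There is nothing to prove if $U=\{0\}$. If $Y$ does not contain $c_0$, we
apply Theorem~\ref{thm:c0}. If $X$ has the Lotz property, then every
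system node has a bounded generator. Its semigroup is then analytic and
its order is $(0,0)$, so Theorem~\ref{thm:analytic} applies.

The statement about the constants follows from
Proposition~\ref{prop:criterion}.
\end{proof}

\end{document}
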